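# POTENTIAL REDUCTION ITERATES CAN CYCLE ON LINEAR PROGRAMS AND QUASI-VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Facchinei, Kanzow and Sagratella gave conditions under which a potential reduction method for quasi-variational inequalities has bounded iterates that accumulate only at solutions. We show that this cannot be strengthened to convergence of the iterates, even for linear programs. Take their potential parameter and any constant rational centering parameter $\rho\in(0,1/2)$. There is then a linear program in four variables on which the method, from a suitable start, takes only unit steps and approaches four optimal solutions in turn.

We also find the centrality needed to exclude this, asymptotically as $\rho\to0$. On strictly feasible linear programs over a polytope, centrality $\rho(\log(1/\rho)+3)$ forces the primal iterates to converge. For fixed $\varepsilon>0$ and small rational $\rho$, centrality $(1-\varepsilon)\rho\log(1/\rho)$ does not. The same threshold holds for the classical long-step primal-dual method with constant $\rho$. Finally, smooth one-dimensional quasi-variational inequalities can cycle from an open set of starting points, with centrality arbitrarily close to one.

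**Key Words:** Quasi-variational inequality; Linear programming; Interior-point method; Convergence of iterates; Counterexample

**Mathematics Subject Classification:** 90C51, 90C05, 90C33, 65K10

## 1 Introduction

We study the iterates of an interior-point method for the Quasi-Variational Inequality (QVI)

$$x\in K(x),\qquad F(x)^T(y-x)\ge 0\quad\forall y\in K(x),\tag{1}$$

where $K(x)=\{y\mid g(y,x)\le0\}$. A linear program (LP) is the case of a constant $F$ and a fixed polyhedron $K$.

Facchinei, Kanzow and Sagratella [5] apply the potential reduction method of Monteiro and Pang [14] to the KKT conditions of (1). For several classes of QVIs they prove that the iterates are bounded and that all accumulation points are solutions. Their theory allows nonunique solutions [5, Example 6]. In that case it does not say whether the iterates settle on one of them.

For LPs, the corresponding question is an old one. The long-step method of Kojima, Mizuno and Yoshise [12], see also [16, Chapter 5], keeps every complementarity product above a fixed fraction of the average. Güler and Ye [9] showed that the accumulation points are then strictly complementary. Tapia, Zhang and Ye [15] obtained convergence of the iterates when the centering parameters tend to zero fast enough. Gonzaga and Tapia [7], Bonnans and Gonzaga [2], and Bonnans and Potra [3] obtained it under further control of the steps or of the distance to the central path. To our knowledge, the case of a constant centering parameter in an arbitrary wide neighborhood has remained open.

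The negative results we know of concern either the affine scaling method, which has no centering term [10, 13], or nonlinear convex problems whose central path itself behaves badly [1, 6]. The central path of an LP converges, so a counterexample there must come from the Newton steps.

Let $\rho$ be the constant centering parameter, and let $\nu\in(0,1]$ be the centrality measure defined in (2) below. We prove the following.

- For every rational $\rho\in(0,1/2)$, the method can cycle on an LP with four variables that satisfies the convergence hypotheses of [5] (Theorem 3). This covers the parameter values used in [5, Section 5.1].
- On a strictly feasible LP over a polytope, the primal iterates converge if eventually $\nu\ge\rho(\log(1/\rho)+3)$ (Theorem 5). For fixed $\varepsilon>0$ and small rational $\rho$, they can cycle with $\nu>(1-\varepsilon)\rho\log(1/\rho)$ (Theorem 4). Both bounds carry over to the feasible long-step method (Corollary 1).
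- For the QVIs with "binary constraints" of [5, Theorem 10], no centrality bound below one ensures convergence, and the failure can occur on an open set of starting points (Theorem 6).

The LP examples have repeated constraints and specially chosen starting points. They assume a potential parameter $\zeta\ge2m$, where $m$ is the number of constraints.

Three ideas come from earlier work. Repeating constraints to steer an interior-point method is due to Deza et al. [4]. Symmetrizing a cycle over its time shifts was used by Goujaud, Taylor and Dieuleveut [8] for the heavy-ball method. Reading the final iterations as perturbed centering steps on the optimal face goes back to [2, 7].

Section 2 recalls the algorithm. Section 3 gives a general condition for cycling and applies it twice. Section 4 contains the convergence theorem and shows that it does not extend to QVIs.

**Notation:** $\mathbf 1$ is the vector of ones and $\circ$ is the componentwise product. Quotients of vectors are componentwise, $E_i$ is row $i$ of $E$, and logarithms are natural. Results of [5] are numbered as in the preprint.

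## 2 Problem Setting and Algorithm

Let $g$ have $m$ components, each convex in $y$, and let all data be smooth. For $z=(x,\lambda,w)$ put $H(z)=(u,r,v)$, where

$$u=F(x)+\nabla_yg(x,x)\lambda,\qquad r=h(x)+w,\qquad v=\lambda\circ w,\qquad h(x)=g(x,x).$$

Let $Z_I=\{z\mid\lambda>0,\ w>0,\ r>0\}$ and $a=(0,\mathbf 1,\mathbf 1)$. On $Z_I$ define the average residual and the *centrality* by

$$\mu(z)=\frac{\mathbf 1^Tr+\mathbf 1^Tv}{2m},\qquad \nu(z)=\frac{\min_i\min\{r_i,v_i\}}{\mu(z)}.\tag{2}$$

For a parameter $\zeta>m$, the potential is

$$\psi(z)=\zeta\log\|H(z)\|^2-\sum_i(\log r_i+\log v_i).$$

We consider Algorithm 1 of [5] with a constant centering parameter.

> **Algorithm 1**
>
> (S.0) Fix $z^0\in Z_I$ and $\rho,\beta,\gamma\in(0,1)$. For $k=0,1,\dots$ perform (S.1)–(S.3).
>
> (S.1) Solve $JH(z^k)d^k=-H(z^k)+\rho\,\mu(z^k)\,a$.
>
> (S.2) Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $z^k+td^k\in Z_I$ and $\psi(z^k+td^k)\le\psi(z^k)+\gamma t\nabla\psi(z^k)^Td^k$.
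>
> (S.3) Put $z^{k+1}=z^k+t_kd^k$.

The implementation in [5] takes $\zeta=2m$ and $\rho=0.1$, and it changes $\rho$ only after a short step.

**Theorem 1** ([5, Theorems 2 and 12]) *Suppose that $JH$ is nonsingular on $Z_I$ and that*

- *(a1) $\|\max\{0,h(x)\}\|\to\infty$ as $\|x\|\to\infty$;*
- *(a2) for each $x$, some $d$ satisfies $\nabla_yg_i(x,x)^Td<0$ for all $i$ with $h_i(x)\ge0$.*

*Then $\{z^k\}$ is bounded and $H$ vanishes at all its accumulation points.*

We call the LP

$$\min\ c^Tx\quad\text{s.t.}\quad Ex\le b\tag{3}$$

*regular* if its feasible set is bounded and $E\bar x<b$ for some $\bar x$. Theorem 1 applies to every regular LP. Indeed, $E$ has full column rank, so $E^T\operatorname{diag}(\lambda/w)E$ is positive definite and $JH$ is nonsingular by [5, Theorem 3]. Condition (a1) is [5, Proposition 1], and (a2) holds with $d=\bar x-x$.

For the direction $d$ in (S.1), differentiation gives

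$$\nabla\psi^Td=-2(\zeta-m)+\rho\Big[\frac{4m\zeta\mu^2}{\|H\|^2}-\sum_i\Big(\frac\mu{r_i}+\frac\mu{v_i}\Big)\Big]\le-2(\zeta-m)(1-\rho).\tag{4}$$

The inequality holds because $\|H\|^2\ge2m\mu^2$ and the sum is at least $2m$.

## 3 Cycles on Linear Programs

We first prescribe periodic histories for individual constraints. We then combine them so that they come from a single LP.

### 3.1 A General Condition for Cycling

**Definition 1** A *profile* of period $P$ is a pair of positive rational sequences $(\ell_k,w_k)$, indexed by $k\in\mathbb Z/P\mathbb Z$, such that

$$\ell_k(w_{k+1}-w_k)=\rho(1-\ell_{k+1}w_k)\quad\text{for all }k.\tag{5}$$

Its *correlation vector* $C$ has entries

$$C_j=\sum_k\ell_{k+j}(w_{k+1}-w_k),\qquad j=0,\dots,P-1.$$

Equation (5) is the linearized complementarity equation for a unit step, with slack $w_k$, multiplier $\rho^k\ell_k$ and target $\rho^{k+1}$. Every correlation vector lies in $\mathcal H=\{C\mid\sum_jC_j=0\}$.

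**Definition 2** An LP *has a $P$-cycle with centrality above $\bar\nu$* if, for all $\beta,\gamma\in(0,1)$ and $\zeta\ge2m$, some run of Algorithm 1 has these properties:

- $t_k=1$ and $\nu(z^k)>\bar\nu$ for all $k$;
- $\mu(z^{k+1})/\mu(z^k)\to\rho$;
- the $P$ subsequences $\{x^{jP+k}\}_j$, $k=0,\dots,P-1$, converge to $P$ distinct optimal solutions.

We use the following form of the stable manifold theorem. It requires neither invertibility nor hyperbolicity.

**Lemma 1** (local form of [11, Theorem 5.1]) *Let $\Psi$ be a smooth map near a fixed point $Y_0$ in a Euclidean space. Let $V$ be the invariant subspace of $J\Psi(Y_0)$ belonging to the eigenvalues of modulus less than one. Then there are a $C^1$ manifold through $Y_0$, tangent to $V$, and constants $M$ and $\vartheta<1$, such that $\|\Psi^j(Y)-Y_0\|\le M\vartheta^j\|Y-Y_0\|$ for all $j$ and all $Y$ on the manifold.*

**Theorem 2** *Let $\rho\in(0,1)$ be rational, $P\ge2$ and $0\le\bar\nu<1$. Suppose that for every nonconstant $\pi\in\mathbb R^P$ there is a profile of period $P$ with $\min_k\ell_kw_k>\bar\nu$ and $\pi^TC<0$. Then some regular LP with rational data, a nonzero objective and $P$ variables has a $P$-cycle with centrality above $\bar\nu$.*

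*Proof* **The polytope.** By separation, the correlation vectors of these profiles generate $\mathcal H$ as a convex cone. Finitely many of them do so already, and these satisfy a linear relation with strictly positive coefficients. Since the vectors are rational, the coefficients can be taken to be integers.

List each selected profile with this multiplicity, together with all its $P$ cyclic shifts. Let $m_1$ be the length of the list. Collect the values at time $k$ in vectors $\bar\ell^k,\bar w^k\in\mathbb Q^{m_1}$. The linear relation says that

$$(\bar\ell^{k+j})^T(\bar w^{k+1}-\bar w^k)=0\quad\text{for all }j,k.\tag{6}$$

Summing (5) over the list and using (6) gives

$$(\bar\ell^{k+1})^T\bar w^{k+1}=(\bar\ell^{k+1})^T\bar w^k=m_1.\tag{7}$$

Let $b=\bar w^0$, and let $E$ have the columns $\bar w^0-\bar w^k$ for $1\le k<P$. Let $\bar x^0=0$ and let $\bar x^k$ be the $k$th unit vector of $\mathbb R^{P-1}$. Then

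$$\bar w^k=b-E\bar x^k,\qquad E^T\bar\ell^k=0.$$

The matrix $E$ has full column rank. To see this, suppose $\sum_k\alpha_k(\bar w^{k+1}-\bar w^k)=0$. Every selected profile then satisfies $\sum_k\alpha_k(w_{k+t+1}-w_{k+t})=0$ for all $t$. Multiplying by $\ell_t$ and summing over $t$ gives $\sum_k\alpha_kC_{-k}=0$. The vectors $C$ span $\mathcal H$, so $\alpha$ is constant, and the differences span a space of dimension $P-1$.

Since $\bar\ell^0>0$ and $E^T\bar\ell^0=0$, the set $\{Ex\le b\}$ is bounded. As $b>0$, the LP

$$\min\ \tau\quad\text{s.t.}\quad Ex\le b,\qquad \tau\le1\ \ (m_2\text{ times}),\qquad-\tau\le0$$

is regular. Here $m=m_1+m_2+1$, and $m_2\ge1$ is chosen below.

**The unit step.** A unit step makes all components of $r$ equal. We describe points with $r=\sigma\mathbf 1$ by coordinates $Y=(x,\ell,\ell',\omega,\sigma)$, where $\tau=\sigma(\omega-1)$ and:

| constraints | slacks | multipliers |
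|---|---|---|
| $Ex\le b$ | $w=b-Ex+\sigma\mathbf 1$ | $\sigma\ell$ |
| $\tau\le1$ | $w'=(1-\tau+\sigma)\mathbf 1$ | $\sigma\ell'$ |
| $-\tau\le0$ | $\sigma\omega$ | $\lambda_0=1+\sigma\mathbf 1^T\ell'$ |

Let $\hat v=v/\sigma=(\ell\circ w,\ \ell'\circ w',\ \lambda_0\omega)$ and $\theta=\rho(1+\mathbf 1^T\hat v/m)/2$, so that $\rho\mu=\theta\sigma$. After division by $\sigma$, the equations of a unit step are $\sigma^+=\theta\sigma$ and

$$\begin{aligned}\ell\circ(w^+-w)&=\theta(\mathbf 1-\ell^+\circ w),& E^T\ell^+&=0,\\ \ell'\circ(w'^+-w')&=\theta(\mathbf 1-\ell'^+\circ w'),&\qquad\omega(\lambda_0^+-\lambda_0)&=\theta(1-\omega^+\lambda_0).\end{aligned}\tag{8}$$

This system is linear in $(x^+,\ell^+,\ell'^+,\omega^+)$, with coefficients polynomial in $Y$. At $\sigma=0$, its second line gives $\ell'^+=\mathbf 1$ and $\omega^+=1$. Its first line reduces to a system with the nonsingular matrix $E^T\operatorname{diag}(\ell/w)E$.

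Hence the unit step extends to a smooth map $\Psi$ near each point $Y_k=(\bar x^k,\bar\ell^k,\mathbf 1,1,0)$. By (7), $\theta=\rho$ at these points. By (5) and (6), $\Psi(Y_k)=Y_{k+1}$.

The coordinate functional $\sigma$ is a left eigenvector of $J(\Psi^P)(Y_0)$ with eigenvalue $\rho^P<1$. It therefore does not vanish on the subspace $V$ of Lemma 1, applied to $\Psi^P$. So there are orbits with $\sigma>0$ that converge to the cycle $\{Y_k\}$ and stay as close to it as we wish. Such orbits lie in $Z_I$.

**The line search.** The quantities $\psi(z^+)-\psi(z)$, $\nabla\psi^Td$ and $\nu$ depend only on $H/\sigma$, $H^+/\sigma^+$ and $\theta$. They therefore extend continuously to the points $Y_k$.

At $Y_k$ we have $H/\sigma=(0,\mathbf 1,\hat v^k)$, so $\nu>\bar\nu$. Each $\hat v^k$ is a permutation of $\hat v^0$, so

$$\psi(z^+)-\psi(z)=-2(\zeta-m)\log(1/\rho).$$

Put $A_1=\sum_i(\hat v_i^2-1)$ and $A_2=\sum_i(1/\hat v_i-1)$. Both are nonnegative by (7), and neither depends on $m_2$. For $\zeta\ge2m$, formula (4) gives

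$$\nabla\psi^Td\ge-2(\zeta-m)(1-\rho)-\frac{\zeta A_1}m-A_2\ge-2(\zeta-m)\Big(1-\rho+\frac{A_1+A_2}m\Big).$$

Since $1-\rho<\log(1/\rho)$, we can choose $m_2$ so large that the last bracket is less than $\log(1/\rho)$. Then

$$\psi(z^+)-\psi(z)<\nabla\psi^Td<\gamma\nabla\psi^Td$$

at each $Y_k$. By continuity, every unit step is accepted along an orbit close enough to the cycle. $\square$

### 3.2 An Example in Four Variables

**Theorem 3** *For every rational $\rho\in(0,1/2)$, some regular LP with rational data and four variables has a $4$-cycle with positive centrality.*

*Proof* By Theorem 2, it suffices to find profiles of period 4 whose correlation vectors positively span $\mathcal H$. We prescribe $\ell=(\ell_0,\dots,\ell_3)$ and obtain $w$ from (5), written as

$$w_{k+1}=(1-\rho\ell_{k+1}/\ell_k)\,w_k+\rho/\ell_k.$$

Let $\varepsilon>0$ be small and rational.

(i) Take $\ell=(1,\rho,1,1)$ and $w=(1,\,1+\rho-\rho^2,\,1,\,1)$. Then $C$ is a positive multiple of $S=(1,-1,0,0)$.

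(ii) For $q\in\{1,2\}$ take $\ell=(q,\varepsilon,\rho,1)$. Then

$$w_3=1,\quad w_0=1+\rho-\rho q,\quad w_1=\Big(1-\frac{\rho\varepsilon}q\Big)w_0+\frac\rho q,\quad w_2=w_1+\frac{\rho(1-\rho w_1)}\varepsilon.$$

These are positive, because $w_0>0$ and $\rho w_1\le\rho(1+\rho)<1$. As $\varepsilon\to0$, the vector $\varepsilon w$ tends to a positive multiple of $(0,0,1,0)$. So $\varepsilon C$ tends to a positive multiple of

$$B_q=(-\rho,\ \rho-1,\ 1-q,\ q).$$

(iii) Take $\ell=(\varepsilon,\,2,\,\rho/(1+M\varepsilon),\,1)$, where $M$ is a large fixed integer. In the unknowns $w_0$, $W_1=\varepsilon w_1$, $W_2=\varepsilon w_2$ and $w_3$, the equations are

$$\begin{aligned}w_0&=(1-\rho\varepsilon)w_3+\rho,&W_1&=(\varepsilon-2\rho)w_0+\rho,\\ W_2&=(1-\rho\ell_2/2)W_1+\rho\varepsilon/2,\qquad&w_3&=1+M\varepsilon-MW_2.\end{aligned}$$

Put $\chi=1-\rho^2/2$. At $\varepsilon=0$ this linear system has the unique solution

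$$W_1=\frac{\rho(1+2\rho)}{2M\rho\chi-1},\qquad W_2=\chi W_1,\qquad w_3=1-M\chi W_1,\qquad w_0=w_3+\rho.$$

It is positive for large $M$, since $w_3\to1/2-\rho$ as $M\to\infty$. So we have a profile for all small $\varepsilon$. As $\varepsilon\to0$, we get $\ell\to(0,2,\rho,1)$ and $\varepsilon w\to W_1(0,1,\chi,0)$. Thus $\varepsilon C$ tends to a positive multiple of

$$A=\big(-\rho^2-\rho\chi,\ \ 2-\chi-\rho^3/2,\ \ \rho-\rho^2/2,\ \ \rho^2-1\big).$$

The vector $A+(1-2\rho)B_1+(\rho-\rho^2/2)B_2$ lies in $\mathcal H$. Its last two entries vanish and its first entry is negative, so it is a negative multiple of $S$. Also, $S,B_1,B_2$ are linearly independent. Hence $S,B_1,B_2,A$ positively span $\mathcal H$. This property is stable under small perturbations within $\mathcal H$, so it holds for the four correlation vectors when $\varepsilon$ is small. $\square$

### 3.3 Well-Centered Cycles

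The cycle above has some very small products $\ell_kw_k$. Longer periods allow much better centrality.

**Theorem 4** *Let $\varepsilon\in(0,1)$. For every sufficiently small rational $\rho>0$, some regular LP with rational data has a cycle with centrality above $(1-\varepsilon)\rho\log(1/\rho)$. Its period and number of variables are $O(\log^3(1/\rho))$, with a constant depending on $\varepsilon$.*

*Proof* Fix an integer $T\ge1/\varepsilon$ and put

$$\kappa=\lfloor(1-\varepsilon)\log(1/\rho)\rfloor+1,\qquad\eta=\kappa^{-2},\qquad N=\kappa^2(\kappa+4),$$

$$\delta=(1+\eta)^{-N},\qquad R=\lfloor\rho^{-1/(T+1)}\rfloor,\qquad P=(N+1)(T+2).$$

All asymptotics are for $\rho\to0$. The symbol $\tilde O$ hides a constant and a power of $\log(1/\rho)$, both depending only on $\varepsilon$ and $T$. Thus $\kappa$, $1/\eta$ and $P$ are $\tilde O(1)$, and

$$\rho R^{T+1}\le1,\qquad1/\delta\le e^{\kappa+4}=O(\rho^{\varepsilon-1}).\tag{9}$$

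**Building profiles.** Write

$$v_k=\ell_kw_k,\qquad f_k=\ell_{k+1}w_k,\qquad \Delta_k=w_{k+1}-w_k,\qquad s_k=\Delta_k/w_k.$$

Then (5) and Definition 1 give

$$s_k=\frac{\rho(1-f_k)}{v_k},\qquad v_{k+1}=(1+s_k)f_k,\qquad C_0=\rho\sum_k(1-f_k),\qquad C_1=\sum_kf_ks_k.\tag{10}$$

At each time we may prescribe either $f_k$ or $s_k$. We name two patterns.

- A *rest* at time $k$ means $f_k=1$. It gives $s_k=0$ and $v_{k+1}=1$.
- A *jump of size $s$* at time $k$ occupies two steps, $f_{k-1}=\kappa\rho$ and $s_k=s$. Here $s_{k-1}>0$, so $v_k>\kappa\rho$. Moreover $f_k=1-\kappa(1+s_{k-1})s$.

A step at which $f_k$ is prescribed is called *slow*. Unspecified steps are rests.

Each schedule below has a *closing jump* followed by a rest. We start just after that rest with $\ell=w=1$ and run through the period. We choose the size of the closing jump so that $w$ returns to 1, and the rest then restores $\ell=1$. This gives a periodic rational solution of (5). In each case, the stated estimates show that it is positive and has $v_k\ge\kappa\rho$ for all $k$.

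Suppose that a nonconstant $\pi$ satisfies $\pi^TC\ge0$ for all profiles with $\min_kv_k\ge\kappa\rho$. By Theorem 2, it suffices to reach a contradiction. Since $C\in\mathcal H$, we may assume $\pi_{P-1}=0$ and $\max_j|\pi_j|=1$.

**Step 1: the entries $\pi_j$ with $j\ge2$ are small.** Let $\Omega_q$ be the oscillation of $\pi$ on $\{q+1,\dots,P-1\}$. We prove by induction that

$$\Omega_q=\tilde O(R^{-q}),\qquad q=1,\dots,T.\tag{11}$$

Take $j\ge q+1$ and $j+3\le j'\le P-1$. Use the following schedule on the times $-P,\dots,-1$:

- the closing jump at time $-j'$;
- a jump of size $\pm\eta$ at time $-j$;
- $f_{i-q-1}=R^i$ for $i=1,\dots,q$.

These steps do not overlap, and time $-j'+1$ is a rest. Applying (10) successively shows that every slow step has $s_k=O(\rho R)$. The closing jump therefore has size $(1\pm\eta)^{-1}-1+\tilde O(\rho R)$. Both jumps have $f_k=1+o(1)$, and $w_k=1+o(1)$ throughout.

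It follows that $\ell_{i-q}=(1+o(1))R^i$ for $i=1,\dots,q$, while all other $\ell_t$ are $O(1)$. With $D=\Delta_{-j}=\pm(1+o(1))\eta$, we have $\Delta_{-j'}=-D+\tilde O(\rho R)$. All other $\Delta_k$ are $O(\rho R)$. By (9),

$$\pi^TC=\sum_{t,k}\pi_{t-k}\ell_t\Delta_k=D\sum_{i=1}^q\ell_{i-q}(\pi_{j-q+i}-\pi_{j'-q+i})+\tilde O(1).$$

The difference in term $i$ is at most $\Omega_i$ in absolute value. By induction, the terms with $i<q$ are $\tilde O(1)$. Choose the sign of $D$ opposite to that of $\pi_j-\pi_{j'}$. Then $\pi^TC\ge0$ forces

$$R^q|\pi_j-\pi_{j'}|=\tilde O(1).$$

As $P$ is large, any two indices in $\{q+1,\dots,P-1\}$ are both at distance at least 3 from some third one. This proves (11). Since $\pi_{P-1}=0$,

$$|\pi_j|=\tilde O(R^{-1})\quad(2\le j\le T),\qquad|\pi_j|=\tilde O(R^{-T})\quad(T<j<P).\tag{12}$$

In particular, $\max\{|\pi_0|,|\pi_1|\}=1$.

**Step 2: $\pi_1$ is negative.** For $\phi\in\{1,3\}$, use one step with $f_k=\phi$ and the closing jump, separated by rests. The three relevant steps have

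$$(f,s)=\big(\phi,\ \rho(1-\phi)\big),\qquad\big(\kappa\rho,\ \rho+o(\rho)\big),\qquad\big(1+o(1),\ \rho(\phi-2)+o(\rho)\big).$$

All $C_j$ are $O(\rho)$. By (10), $(C_0,C_1)/\rho$ tends to $(1,-1)$ for $\phi=1$ and to $(-1,-5)$ for $\phi=3$. Together with (12), this gives

$$\pi_1-o(1)\le\pi_0\le-5\pi_1+o(1).$$

Since $\max\{|\pi_0|,|\pi_1|\}=1$, we conclude that $\pi_1\le-1/6$.

**Step 3: a profile with $C_1>0$.** Place jumps at the times $i(T+2)$ for $i=0,\dots,N$. The first has size $\delta-1$, the next $N-1$ have size $\eta$, and the last is the closing jump. Also put $f_k=\delta$ for $1\le k\le T-1$.

We have $1\le f_0\le\kappa+1+o(1)$, and $v_k\ge\delta\ge\kappa\rho$ for $1\le k\le T$. Every slow step has $0\le s_k\le\rho/\delta=O(\rho^\varepsilon)$. By the choice of $\delta$, the closing jump has size $\eta+\tilde O(\rho^\varepsilon)$. Now (10) gives $C_0=\tilde O(\rho)$ and

$$C_1\ge N\eta(1-\kappa\eta)-(\kappa+1)-o(1)=2-o(1).$$

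For $j\ge2$, write

$$C_j=\sum_kf_{k+j-1}\,s_k\,\frac{w_k}{w_{k+j-1}}.$$

The slack decreases only at time 0, by the factor $\delta$. Each ratio is therefore at most $1/\delta$, and $C_j=\tilde O(1/\delta)$. If $j\le T$, a ratio can exceed 1 only when $1\le k+j-1\le T-1$ modulo $P$, and then $f_{k+j-1}=\delta$. Hence $C_j=\tilde O(1)$ for $2\le j\le T$.

Combining these estimates with (9), (12) and Step 2, we obtain

$$\pi^TC\le-\tfrac13+o(1)+\tilde O(R^{-1})+\tilde O\big(\rho^{\,\varepsilon-1/(T+1)}\big).$$

This is negative for small $\rho$, a contradiction. $\square$

## 4 Convergence Above the Threshold

We now show that the centrality in Theorem 4 is asymptotically the largest possible, including the leading constant.

### 4.1 Linear Programs

For a regular LP, let $B$ index the constraints that are inactive at some optimal solution. The *analytic center* of the optimal face is the unique maximizer, on that face, of $\Phi(x)=\sum_{i\in B}\log(b_i-E_ix)$.

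**Theorem 5** *Apply Algorithm 1 to a regular LP, with any $\rho,\beta,\gamma\in(0,1)$ and $\zeta>m$. Suppose that*

$$\nu(z^k)\ge\bar\nu:=\rho\big(\log(1/\rho)+3\big)$$

*for all large $k$. Then $x^k$ converges to the analytic center of the optimal face.*

*Proof* We consider large $k$ and omit the index where possible. The constants in $O(\cdot)$ do not depend on $k$. By Theorem 1, the iterates are bounded and $\mu\to0$.

**Size of the variables.** We have $u^+=(1-t)u$ and $r^+=(1-t)r+t\rho\mu\mathbf 1$. Hence $\|u^k\|\le\|u^0\|r_1^k/r_1^0=O(\mu)$.

Let $A$ be the complement of $B$. By the Goldman–Tucker theorem [16, Theorem 2.4], there is a KKT point with $w_B^*>0$ and $\lambda_A^*>0$. As in [9], we use the identity

$$(\lambda-\lambda^*)^T(w-w^*)=(\lambda-\lambda^*)^Tr-u^T(x-x^*)=O(\mu).$$

It gives $\lambda_B=O(\mu)$ and $w_A=O(\mu)$. Since $v_i\ge\bar\nu\mu$, the components of $w_B$ are bounded away from zero.

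**Size of the steps.** Put $p=d_w/w$ and $q=d_\lambda/\lambda$. The Newton equations are

$$E^Td_\lambda=-u,\qquad Ed_x+d_w=\rho\mu\mathbf 1-r,\qquad p_i+q_i=\rho\mu/v_i-1.\tag{13}$$

Thus $p+q=O(1)$. As $E$ has full column rank, we also have

$$\sum_iv_ip_iq_i=d_\lambda^T(\rho\mu\mathbf 1-r)+u^Td_x=O\big(\mu(1+\|p\|+\|q\|)\big).$$

The inequality

$$\bar\nu\mu(\|p\|^2+\|q\|^2)\le\sum_iv_i(p_i+q_i)^2-2\sum_iv_ip_iq_i$$

now shows that $p$ and $q$ are bounded. Moreover,

$$H(z+td)=(1-t)H(z)+t\rho\mu a+t^2(0,0,v\circ p\circ q).\tag{14}$$

After division by $\mu$, this curve has bounded coefficients, and its last $2m$ components are at least $\bar\nu$ at $t=0$. So on an interval $[0,\bar t]$ independent of $k$, the point $z+td$ stays in $Z_I$ and $t\mapsto\psi(z+td)$ has a uniformly bounded second derivative. By (4), the stepsizes $t_k$ are bounded away from zero.

**Ascent of $\Phi$.** Put $\kappa_i=v_i/(\rho\mu)$ and $\bar\kappa=\log(1/\rho)+3$, so that $\bar\kappa\le\kappa_i\le2m/\rho$. By (13), the vector $\tilde\lambda=\lambda+d_\lambda$ satisfies

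$$\tilde\lambda_i=\frac{\rho\mu(1-\kappa_ip_i)}{w_i},\qquad E^T\tilde\lambda=-c=E_A^T\lambda_A^*.$$

Therefore

$$\sum_{i\in B}(1-\kappa_ip_i)\frac{E_i\xi}{w_i}=0\quad\text{for all }\xi\in\ker E_A.\tag{15}$$

By (13), $E_Ad_x=O(\mu)$ and $E_id_x/w_i=-p_i+O(\mu)$ for $i\in B$. Apply (15) to the projection of $d_x$ onto $\ker E_A$. This gives $\sum_Bp_i=\sum_B\kappa_ip_i^2+O(\mu)$. With $s=tp$ and $t\le1$, it follows that

$$\sum_Bs_i\ge\sum_B\kappa_is_i^2-O(\mu).\tag{16}$$

Centrality of the next iterate limits how far a slack can fall. Since $\bar\nu\ge\rho$, we have $r_i^+\ge\rho\mu$, and so $\mu^+\ge\rho\mu/2$. Using $s_i>-1$,

$$\tfrac12\bar\nu\rho\mu\le v_i^+=(1+s_i)\big((1-t-s_i)v_i+t\rho\mu\big)\le(1+s_i)(2\kappa_i+1)\rho\mu.$$

Thus $1/(1+s_i)\le5\kappa_i/(\rho\bar\kappa)$.

For every $s>-1$ we have

$$s-\log(1+s)\le s^2\Big(\frac12+\max\Big\{0,\log\frac1{1+s}\Big\}\Big).$$

This is standard for $s\ge0$, and for $s<0$ it follows by comparing power series. For $s=s_i$, the bracket is at most

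$$\tfrac12+\log5+\log(1/\rho)+\log(\kappa_i/\bar\kappa)\le\tfrac12+\log5+(\bar\kappa-3)+(\kappa_i-\bar\kappa)\le\kappa_i-\tfrac12.$$

Together with (16), this yields

$$\sum_B\log w_i^+-\sum_B\log w_i\ge\tfrac12\|s_B\|^2-O(\mu).\tag{17}$$

**Convergence.** Let $\hat x^k$ be the projection of $x^k$ onto $\{E_Ax=b_A\}$. It lies within $O(\mu)$ of $x^k$. It therefore belongs to the optimal face for large $k$, and $\Phi(\hat x^k)=\sum_B\log w_i^k+O(\mu)$.

Let $e_k\ge0$ be the gap between $\Phi(\hat x^k)$ and the maximum of $\Phi$ on the face. By (15), the projection of $\nabla\Phi(\hat x^k)$ onto $\ker E_A$ is $O(\|p_B\|+\mu)$. Concavity and boundedness of the face give the same bound for $e_k$. Since $t_k$ is bounded below, (17) implies

$$e_{k+1}\le e_k-c_0e_k^2+o(1)$$

for some $c_0>0$.

Fix $\varepsilon>0$. For large $k$, the gap falls by a fixed amount whenever $e_k\ge\varepsilon$, and it never rises by more than $o(1)$. Hence $\limsup e_k\le\varepsilon$. So $e_k\to0$, and $x^k$ tends to the unique maximizer. $\square$

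### 4.2 The Feasible Long-Step Method

Algorithm 1 does not enforce a prescribed centrality, but the long-step method of [12] does. Its iterates satisfy $\lambda,w>0$ and $u=r=0$, and it uses $\mu=\lambda^Tw/m$. The direction solves $JH\,d=(0,0,\rho\mu\mathbf 1-v)$. The stepsize is the largest $t\le1$ that keeps the iterate in the neighborhood $\{v\ge\bar\nu\mu\mathbf 1\}$, where $\bar\nu\in(0,1)$ is fixed.

**Corollary 1** *Consider the long-step method with constant $\rho\in(0,1)$.*

*(a) If $\bar\nu\ge\rho(\log(1/\rho)+3)$, then on every regular LP the primal iterates converge to the analytic center of the optimal face.*

*(b) Let $\varepsilon\in(0,1)$, let $\rho$ be rational and sufficiently small, and let $\bar\nu\le(1-\varepsilon)\rho\log(1/\rho)$. Then there are a regular LP and a starting point, both rational, for which $\{x^k\}$ is exactly periodic and nonconstant.*

*(c) If $\rho<1/2$ is rational and $\bar\nu$ is sufficiently small, the conclusion of (b) holds with three variables and period four.*

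*Proof* (a) Here $d_\lambda^Td_w=0$, so $\mu^+=(1-t(1-\rho))\mu\ge\rho\mu$. Let $\bar x$ be strictly feasible, with slack $\bar w$. The identity $\lambda^T\bar w=m\mu+c^T(\bar x-x)$ bounds the multipliers.

As before, $p$ and $q$ are bounded. The last block of (14) then gives

$$v_i(t)-\bar\nu\mu(t)\ge t\rho\mu(1-\bar\nu)-O(t^2\mu).$$

So the stepsizes are bounded below and $\mu\to0$. The rest of the proof of Theorem 5 applies with $u=r=0$ and $Ed_x+d_w=0$.

(b), (c) Use the profiles of Theorem 4 or Theorem 3. Take the polytope $\{Ex\le b\}$ from the proof of Theorem 2, with $c=0$. By (5)–(7), the points $(\bar x^k,\rho^k\bar\ell^k,\bar w^k)$ are related by unit Newton steps and have $\mu=\rho^k$. They all lie in the neighborhood, so they are the iterates of the method. $\square$

### 4.3 Quasi-Variational Inequalities

No analogue of Theorem 5 holds for the QVIs covered by [5].

**Theorem 6** *Let $\rho,\beta,\gamma,\bar\nu\in(0,1)$ and $\zeta>2$. There is a QVI with $n=1$, $m=2$ and $C^\infty$ data that satisfies (a1), (a2) and the nonsingularity condition of [5, Theorem 10(b)], and has the following property. For all $z^0$ in a nonempty open subset of $Z_I$, Algorithm 1 takes only unit steps, keeps $\nu(z^k)>\bar\nu$, and approaches two distinct solutions alternately.*

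*Proof* For a smooth, positive, nondecreasing function $\alpha$, take $F\equiv0$ and

$$g_1(y,x)=x-1+\alpha(x)(y-x),\qquad g_2(y,x)=-x-1-\alpha(-x)(y-x).$$

Then $h=(x-1,-x-1)$ and $u=\lambda_1\alpha(x)-\lambda_2\alpha(-x)$. In dimension one, the cited condition reads $\partial_xu\ge0$ and $\partial_yg_i\cdot h_i'>0$, and it holds everywhere. Condition (a1) is clear. Condition (a2) holds because at most one $h_i(x)$ is nonnegative.

First replace $u$ by $\Lambda\lambda_1-\lambda_2$, where $\Lambda$ is a constant near 1. Use coordinates $Y=(x,\ell_1,\ell_2,\sigma)$, with $\lambda=\sigma\ell$ and $w=(1-x+\sigma,\,1+x+\sigma)$. As in (8), a unit step satisfies

$$\sigma^+=\theta\sigma,\qquad\ell\circ(w^+-w)=\theta(\mathbf 1-\ell^+\circ w),\qquad\Lambda\ell_1^+=\ell_2^+,$$

where $\theta=\rho(2+\ell^Tw)/4$. This defines a map $\Psi_\Lambda$, smooth in $(Y,\Lambda)$ near $Y_0=(0,1,1,0)$ and $\Lambda=1$. On $\sigma=0$, to first order at this point,

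$$x^+=(1-\rho)x-\tfrac\rho2(\Lambda-1),\qquad\ell_1^+=1-\tfrac12(\Lambda-1),\qquad\ell_2^+=1+\tfrac12(\Lambda-1).$$

Let $\mathcal R(x,\ell_1,\ell_2,\sigma)=(-x,\ell_2,\ell_1,\sigma)$. The composition $\mathcal R\Psi_1$ fixes $Y_0$, and its Jacobian there has the eigenvalues $\rho-1,0,0,\rho$. By the implicit function theorem, $\mathcal R\Psi_\Lambda$ has an attracting fixed point $Y_\Lambda$ near $Y_0$. This point has $\sigma=0$, because $\theta\ne1$. Its $x$-coordinate is

$$\xi=\frac{\rho(\Lambda-1)}{4-2\rho}+o(\Lambda-1),$$

which is positive when $\Lambda>1$ is close to 1.

Now choose $\alpha=1$ on $(-\infty,-\xi/2]$ and $\alpha=\Lambda$ on $[\xi/2,\infty)$. The unit step for the QVI equals $\Psi_\Lambda$ near $Y_\Lambda$, and it equals $\mathcal R\Psi_\Lambda\mathcal R$ near $\mathcal RY_\Lambda$. These two points therefore form an attracting cycle.

As $\Lambda\to1$, we have $H/\sigma\to a$ and $\theta\to\rho$ on this cycle. Hence $\nu\to1$ and, by (4),

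$$\psi(z^+)-\psi(z)\to-2(\zeta-2)\log(1/\rho),\qquad\nabla\psi^Td\to-2(\zeta-2)(1-\rho).$$

Fix $\Lambda>1$ close enough to 1. Then, near the cycle, $\nu>\bar\nu$ and the unit step passes the test in (S.2) strictly.

It remains to obtain an open set in $Z_I$. Take a point with $\sigma>0$ close to $Y_\Lambda$. The unit step is continuous on $Z_I$, and it always produces equal components of $r$ because $h$ is affine. So on a full neighborhood of this point, the unit step is accepted and lands in the attracting region just described. The resulting runs approach the solutions $\xi$ and $-\xi$ alternately. $\square$

## 5 Conclusions

The subsequential convergence proved in [5] cannot be upgraded to convergence of the iterates under the same hypotheses. For regular LPs, the centrality needed for such an upgrade is $(1+o(1))\rho\log(1/\rho)$ as $\rho\to0$ through rational values. For smooth QVIs with binary constraints, no centrality bound below one is enough.

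Two questions remain open. We do not know whether an LP can have nonconvergent runs from a set of starting points of positive measure. We also do not know whether LP cycles exist for all $\rho\in[1/2,1)$.
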